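\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\osc}{osc}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Fis}{\mathsf{I}}
\newcommand{\Def}{\mathcal{D}}
\newcommand{\F}{\mathrm{F}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
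\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Langevin dynamics without metastable states]{Langevin dynamics without metastable states: the case of extensive-rank matrix PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Langevin dynamics, Multi-spiked matrix model, Extensive rank, Spherical integrals, Schwinger--Dyson equation, Aging}

\begin{abstract}
We consider Langevin dynamics on the Stiefel manifold for the multi-spiked matrix model when the number of spikes is proportional to the dimension \(N\). The usual reduction to finitely many correlations is not available in this regime. We prove that the dynamics nevertheless reaches equilibrium at the macroscopic scale in a time independent of \(N\): its relative entropy with respect to the Gibbs measure at time \(t\) is \(O(N^2(t^{-c}+N^{-c}))\). This holds at every temperature, from every initial point, for every fixed number of samples, and with no separation between the signal-to-noise ratios. It follows that there is no aging, and that the time average of one trajectory at the posterior temperature attains the Bayes-optimal error. The main step is a uniqueness theorem: the Schwinger--Dyson equation of the Harish-Chandra--Itzykson--Zuber model has exactly one solution, for all compactly supported spectra and at every coupling.
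\end{abstract}

\maketitle
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Most of what is known rigorously about gradient-based algorithms on random nonconvex landscapes relies on a reduction of dimension. One finds a few observables, typically the correlations with a hidden signal, whose evolution is almost autonomous. Ben Arous, Gerbelot and Piccolo~\cite{BGP} carried out this program for Langevin dynamics in multi-spiked tensor PCA with a fixed number \(r\) of spikes. In the matrix case they prove recovery from a random start, provided that the number of samples grows as a power of \(N\) and the signal-to-noise ratios (SNRs) are either equal or separated by constants.

The reduction is lost when \(r\) is proportional to \(N\). There are then of the order of \(N^2\) correlations, as many as there are coordinates, and most consecutive SNRs differ by \(O(1/N)\). Energy and entropy are both of order \(N^2\). The energy has no spurious local minima, but this does not settle the behavior at positive temperature, where the dynamics descends a free energy and could stop at a metastable state.

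We show that this never happens. For every data matrix and every list of SNRs of bounded size, a probability measure that is almost stationary for the dynamics has almost minimal free energy. The dynamics therefore equilibrates in a time that does not depend on \(N\). We do not describe the trajectory. Instead, we classify the states in which it could stop, and prove that there is only one.

\subsection{Setting}

We use the model of~\cite{BGP} with tensor order \(p=2\), and allow any rank \(1\le r\le N-1\). Let
\[
\mathcal S_{N,r}=\{X\in\R^{N\times r}\colon X^\top X=NI_r\},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\quad \lambda_1\ge\dots\ge\lambda_r\ge0 .
\]
The spikes are the columns of \(V=[v_1,\dots,v_r]\in\mathcal S_{N,r}\). The observations are
\[
Y^k=\frac1{\sqrt N}\sum_{i=1}^r\lambda_iv_iv_i^\top+W^k,\qquad 1\le k\le M,
\]
where the matrices \(W^k\) have independent standard Gaussian entries. A point \(X\in\mathcal S_{N,r}\) gives the estimate \(Z(X)=N^{-1}X\Lambda X^\top\) of the signal matrix \(S=Z(V)\). The Hamiltonian is the rescaled negative log-likelihood
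\[
H(X)=-N\Tr\big(YZ(X)\big),\qquad Y=\frac1{2\sqrt{NM}}\sum_{k=1}^M\big(Y^k+(Y^k)^\top\big)=\sqrt M\,S+W .
\]
Here \(W\) is a GOE matrix, and \(\norm W\le2\) except with probability exponentially small in \(N\). In terms of the correlations \(m_{ij}=N^{-1}\langle v_i,x_j\rangle\), one has \(\Tr(SZ(X))=\sum_{i,j}\lambda_i\lambda_jm_{ij}^2\).

\subsection{Langevin dynamics}

Give \(\mathcal S_{N,r}\) the Euclidean metric. For \(\beta\in(0,\infty)\), let \(X_t\) be the diffusion with generator \(\Delta-\beta\langle\nabla H,\nabla\cdot\rangle\). Its invariant measure is the Gibbs measure \(\mu_\beta\propto e^{-\beta H}dX\). For fixed data, \(\nu_t\) denotes the law of \(X_t\) and \(\E_{X_0}\) the expectation over the dynamics started at \(X_0\). We set
\[
Z_t=Z(X_t),\qquad \bar Z=\int Z\,d\mu_\beta .
\]

\emph{Notation.} We write \(\tr=N^{-1}\Tr\), and \(\norm\cdot\), \(\norm\cdot_\F\) for the operator and Frobenius norms. If \(\nu=h\mu\), then \(\Ent(\nu|\mu)=\int\log h\,d\nu\) is the relative entropy and \(\Fis(\nu|\mu)=\int|\nabla\log h|^2d\nu\) the relative Fisher information. The letters \(C\) and \(c\in(0,1)\) denote positive absolute constants that may change from line to line. We put
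\begin{equation}\label{eq:eps}
\epsilon_N(t)=K^C\big(t^{-c}+N^{-c}\big),
\end{equation}
where in this section \(K=\max\{2,\ \lambda_1,\ 2\beta(\lambda_1\sqrt M+2)\}\).

\subsection{Main results}

The excess free energy of \(\nu_t\) is \(\beta^{-1}\Ent(\nu_t|\mu_\beta)\), and its natural size is \(N^2\) when \(r\) is proportional to \(N\). In the results below, \(X_0\) is arbitrary. It may depend on the data and on the spikes, and it may be a saddle point of \(H\).

\begin{thm}[Equilibration in dimension-free time]\label{thm:eq}
Suppose that \(\norm W\le2\). For every \(X_0\in\mathcal S_{N,r}\) and \(t\ge1\), the following hold.
\begin{itemize}
\item[(a)] \textbf{Free energy.} \(\Ent(\nu_t|\mu_\beta)\le\epsilon_N(t)N^2\).
\item[(b)] \textbf{Overlaps.} \(\E_{X_0}\big|\tr\big((Z_t-\bar Z)D\big)\big|\le\epsilon_N(t)\) for every symmetric \(D\) with \(\norm D\le1\).
\item[(c)] \textbf{All moments.} Let \(P\) be a polynomial in three noncommuting variables. If \(\beta,M,\lambda_1\) stay in a compact subset of \((0,\infty)\) and \(\min\{t,N\}\to\infty\), then, uniformly in all other parameters,
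\[
\E_{X_0}\Big|\tr P(Z_t,Y,S)-\int\tr P(Z,Y,S)\,d\mu_\beta\Big|\longrightarrow0 .
\]
\end{itemize}
\end{thm}

For equal SNRs, item (c) covers the empirical distribution of the squared singular values of \((m_{ij})\), which measure subspace recovery in~\cite{BGP}. The next result gives the consequences for estimation. Let \(Z_T^{\mathrm{av}}=T^{-1}\int_0^TZ_t\,dt\).

\begin{thm}[Recovery]\label{thm:rec}
Let \(t,T\ge1\).
\begin{itemize}
\item[(a)] \textbf{Bayes optimality.} Let \(V\) be uniform on \(\mathcal S_{N,r}\) and \(\beta=\sqrt M\). Let \(\mathrm{MMSE}\) be the least value of \(\E\tr(\hat S-S)^2\) over all estimators \(\hat S\). For every initialization,
\[
\E\tr(Z_T^{\mathrm{av}}-S)^2\le\mathrm{MMSE}+\epsilon_N(T).
\]
\item[(b)] \textbf{Recovery from a bounded number of samples.} If \(\norm W\le2\), then for every \(\beta\) and \(X_0\),
\[
\E_{X_0}\tr(Z_t-S)^2\le\frac{16}M+C(1+\lambda_1)^2\,\frac{\log(2+\beta\sqrt M)}{\beta\sqrt M}+\epsilon_N(t).
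\]
\end{itemize}
\end{thm}

In rank one, Langevin dynamics for a GOE quadratic form ages at low temperature~\cite{BDG}: the time needed to forget the state at time \(t_0\) grows with \(t_0\). This effect is absent at extensive rank.

\begin{cor}[No aging]\label{cor:aging}
If \(\norm W\le2\), then for all \(X_0\) and \(t_0,t\ge1\),
\[
\E_{X_0}\big|\tr(Z_{t_0}Z_{t_0+t})-\tr\bar Z^2\big|\le\epsilon_N(t_0)+\epsilon_N(t).
\]
\end{cor}

These results come from a classification of the stationary states at \(N=\infty\). Let \(x,b,d\) be self-adjoint elements of a von Neumann algebra with a faithful normal tracial state \(\tau\). They stand for \(Z\), \(2\beta Y\) and a test matrix. The \emph{law} of a tuple is the collection of its mixed moments.

\begin{defn}[Schwinger--Dyson equation]
The triple \((x,b,d)\) solves the \emph{Schwinger--Dyson equation} if, for every monomial \(w\) in \(x,b,d\),
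\begin{equation}\label{eq:SD}
\tau\big([b,x]\,w\big)=\sum_{w=w_1xw_2}\big(\tau(w_1)\tau(xw_2)-\tau(w_1x)\tau(w_2)\big),
\end{equation}
where the sum runs over the occurrences of \(x\) in \(w\). A pair \((x,b)\) solves it if \((x,b,0)\) does.
\end{defn}

This is the loop equation of the Harish-Chandra--Itzykson--Zuber (HCIZ) model, for both the orthogonal and the unitary group. The coupling constant has been absorbed into \(b\).

\begin{thm}[Uniqueness of the stationary state]\label{thm:SD}\leavevmode
\begin{itemize}
\item[(a)] Given two compactly supported probability measures on \(\R\), there is exactly one law of a pair \((x,b)\) that has these marginals and solves~\eqref{eq:SD}.
\item[(b)] If \((x,b,d)\) solves~\eqref{eq:SD}, then \(x\) and \(d\) are free with amalgamation over the von Neumann algebra \(W^*(b)\). Hence the law of the triple is determined by the law of \(x\) and the law of \((b,d)\).
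\end{itemize}
\end{thm}

\begin{rmk}
The dependence on \(K\) in~\eqref{eq:eps} is polynomial. So the quantitative statements remain informative, at polynomial times, when \(\beta\), \(M\) and \(N/r\) grow as a small power of \(N\). They say nothing for fixed \(r\), and we do not treat tensors of order \(p\ge3\). We have not tracked the exponent \(c\). The term \(N^{-c}\) cannot be removed from Theorem~\ref{thm:eq}(a), because the symmetry \(x_j\mapsto-x_j\) can make mixing in total variation exponentially slow~\cite{GGY}.
\end{rmk}

\subsection{Related works}

The analysis in~\cite{BGP} extends the single-spike results of~\cite{BGJ}. For one matrix spike, sharper information is available from dynamical mean-field theory~\cite{LSS,DMFT} and from the mixing time estimates of Gheissari, Grant and Yu~\cite{GGY}. All of these works have fixed rank. At extensive rank the statics are well studied, and the optimal error is attained by a spectral shrinkage estimator~\cite{BABP,MKMZ,PBM}. Theorem~\ref{thm:rec}(a) shows that Langevin dynamics attains it too.

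The Gibbs measure is a real HCIZ, or matrix Bingham, distribution. Polynomial-time samplers are known in rank one~\cite{GLLR} and over the complex numbers~\cite{LMV}. Neither is based on Langevin dynamics. Logarithmic Sobolev inequalities for Gibbs measures on manifolds are proved in~\cite{Capel} under assumptions on the critical points, with constants that depend on the dimension. Dimension-free convergence for matrix models is known at high temperature, by the Bakry--\'Emery criterion, and under convexity assumptions~\cite{GS}. Without convexity it can fail, already for one matrix in a double well~\cite{BS}.

Collins, Guionnet and Maurel-Segala~\cite{CGM} proved uniqueness for equations of the type~\eqref{eq:SD} at small coupling. We are not aware of an earlier uniqueness result for~\eqref{eq:SD} with general spectra and coupling. The limit of the HCIZ integral was found by Matytsin~\cite{Mat} and established by Guionnet and Zeitouni~\cite{GZ}. The work closest to our method is that of Guionnet~\cite{Gui}. She showed that Matytsin's action is strictly convex, and that its minimizer is the law of a free Brownian bridge and solves an Euler equation with negative pressure. We take the bridge, the Euler equation and the regularization by Cauchy laws from these papers. They concern the global minimizer, which describes the Gibbs measure. What is new here is that \emph{every} solution of~\eqref{eq:SD} gives a solution of the Euler equation, with an error estimate strong enough to compare two approximate solutions.

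The derivation behind~\eqref{eq:SD} is Voiculescu's liberation derivation, and the proof of Theorem~\ref{thm:SD}(b) adapts his criterion for freeness~\cite{Voi}. We also use Eldan's stochastic localization~\cite{Eld}, in the Bayesian form of~\cite{EM}. The idea of studying a Markov process through measures of small Fisher information appears in~\cite{LMRRW}.

\subsection{Overview}

Section~\ref{sec:outline} sketches the argument. Section~\ref{sec:nonas} states the results for an arbitrary deterministic data matrix, and Section~\ref{sec:prelim} collects the tools. Theorem~\ref{thm:SD} is proved in Section~\ref{sec:SD}. Section~\ref{sec:stat} treats almost stationary measures at finite \(N\), and Section~\ref{sec:dyn} the dynamics.

\section{Outline of proofs}\label{sec:outline}

\subsection{Uniqueness}

The relative entropy is \(O(N^2)\) at time \(1\) and decreases at a rate given by the Fisher information. So the Fisher information per degree of freedom is small at some time of order one. By integration by parts, a typical sample at that time nearly solves~\eqref{eq:SD}.

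Given a solution \((x,b)\), let \(\varsigma\) be a standard semicircular element free from it, and let \(\rho(s,\cdot)\) be the spectral density of \(b+sx+\sqrt s\,\varsigma\). The parameter \(s\) is unrelated to the time of the dynamics. Testing~\eqref{eq:SD} on a product of two resolvents shows that \(\rho\) solves the Euler equation with pressure \(-\pi^2\rho^3/3\). For the quantile function \(\phi(s,q)\) of \(\rho\), this reads
\[
\partial_s^2\phi=\frac{\pi^2}3\,\partial_q(\partial_q\phi)^{-3}.
\]
Take two solutions with the same marginals. Since \(u\mapsto u^{-3}\) is decreasing, the function \(\Phi(s)=\int(\phi^+-\phi^-)^2dq\) is formally convex. It vanishes at \(s=0\) because the laws of \(b\) agree, and it is bounded because the laws of \(x\) agree. Thus \(\Phi\equiv0\). Finally, \eqref{eq:SD} recovers all mixed moments from those of \(b+sx\).

The density may vanish, and gaps may open in its support. We therefore work at height \(\eta\) above the real axis. This adds a stress term to the Euler equation. We compute it exactly and find that it is \(O(\eta)\) pointwise, with no assumption on the spectra.

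\subsection{Free energy}

Two measures with the same moments may have different entropies, so a further argument is needed. We observe \(Z\) through Gaussian noise. The posterior of an almost stationary measure is almost stationary for a new data matrix, so by uniqueness it has nearly the same mean as the corresponding Gibbs measure. By Girsanov's formula, the observations made under the two priors then have small relative entropy. The HWI inequality bounds the entropy lost by adding the noise.

\section{Main results in nonasymptotic form}\label{sec:nonas}

\subsection{Almost stationary measures}

It is convenient to work on \(SO(N)\), with Haar measure \(\gamma\). For \(i<j\), let \(\Omega_{ij}=e_ie_j^\top-e_je_i^\top\), and let \(\partial_{ij}\) be the derivative along \(U\mapsto e^{u\Omega_{ij}}U\). We use the bi-invariant metric in which these vector fields are orthonormal.

From now on \(K\ge2\), and \(A,B\) are real symmetric \(N\times N\) matrices with \(\norm A,\norm B\le K\). Set
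\[
Z(U)=UAU^\top,\qquad f(U)=\frac N2\Tr\big(BZ(U)\big),\qquad \mu=\mu_B\propto e^f\gamma,\qquad \bar Z=\int Z\,d\mu .
\]

\begin{defn}[Distance from stationarity]
For a probability measure \(\nu\) on \(SO(N)\) with a smooth positive density, let
\[
\zeta(\nu)=\Big(\frac{\Fis(\nu|\mu)}{N^3}+\frac1N\Big)^{1/4}.
\]
\end{defn}

\subsection{Statements}

\begin{prop}[Overlaps]\label{prop:mean}
For every such \(\nu\) and every symmetric \(D\) with \(\norm D\le1\),
\[
\int\big|\tr\big((Z-\bar Z)D\big)\big|\,d\nu\le K^C\zeta(\nu)^c .
\]
\end{prop}

The next inequality rules out metastable states. It plays the role of a logarithmic Sobolev inequality.

\begin{prop}[Entropy]\label{prop:ent}
If \(\zeta(\nu)\le1\), then \(\Ent(\nu|\mu)\le K^CN^2\zeta(\nu)^c\).
\end{prop}

Now take \(A=\Lambda\oplus0\). A measure on \(\mathcal S_{N,r}\) with a density lifts to \(SO(N)\), by composing the density with the map that keeps the first \(r\) columns of \(\sqrt NU\). Lifting preserves relative entropy.

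\begin{prop}[Dynamics]\label{prop:dyn}
Let \(\nu_t\) be the lifted law of Langevin dynamics on \(\mathcal S_{N,r}\) with \(\beta H(X)=-\frac N2\Tr(BZ(X))\), started at any point. Then
\[
\Ent(\nu_t|\mu)\le\epsilon_N(t)N^2\quad(t\ge1),\qquad \zeta(\nu_t)\le\epsilon_N(t)\quad(t\ge2).
\]
\end{prop}

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional inequalities}

Item (a) below is the HWI inequality~\cite{OV}, \cite[Corollary 20.13]{Vil}. For item (b), see~\cite{BoGL} and~\cite[Chapter 5]{BGL}.

\begin{lem}\label{lem:func}
Let \(\mathcal X\) be a compact connected Riemannian manifold with normalized volume \(\gamma\).
\begin{itemize}
\item[(a)] If \(\Ric\ge0\), then \(\Ent(\nu|\gamma)\le\Ent(\nu'|\gamma)+W_2(\nu,\nu')\sqrt{\Fis(\nu|\gamma)}\) for all probability measures \(\nu,\nu'\), where \(W_2\) is the Wasserstein distance.
\item[(b)] Let \(\mu\propto e^f\gamma\) and \(\Ric-\nabla^2f\ge-\kappa\), with \(\kappa>0\). Let \(\Ent_u,\Fis_u\) be the entropy and Fisher information, relative to \(\mu\), of the diffusion generated by \(\Delta+\langle\nabla f,\nabla\cdot\rangle\) at time \(u\). For any starting point and \(0<u\le u'\),
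\[
\Ent_u\le\frac{\kappa\operatorname{diam}(\mathcal X)^2}{2(1-e^{-2\kappa u})},\qquad \frac d{du}\Ent_u=-\Fis_u,\qquad \Fis_{u'}\le e^{2\kappa(u'-u)}\Fis_u .
\]
\end{itemize}
\end{lem}

\subsection{Subordination}

\begin{lem}[Biane~\cite{Bia}]\label{lem:biane}
Let \(a\) be self-adjoint, \(\varsigma\) a standard semicircular element free from \(a\), and \(s>0\). Put \(R=(\omega-a)^{-1}\). The map \(\omega\mapsto z=\omega+s\tau(R)\) is a conformal bijection from \(\{\omega\in\C_+\colon s\tau(RR^*)<1\}\) onto the upper half-plane \(\C_+\), and
\[
\tau\big((z-a-\sqrt s\,\varsigma)^{-1}\big)=\tau(R).
\]
\end{lem}

\subsection{Defects in the Schwinger--Dyson equation}

A \emph{word} is a formal product whose factors are \(x\), elements of \(W^*(b,d)\), called constants, or resolvents \(R=(\omega-b-sx)^{-1}\) with \(\omega\notin\R\) and \(s>0\). Define \(\partial\) on words by \(\partial(ww')=\partial w\,(1\otimes w')+(w\otimes1)\,\partial w'\), by \(\partial=0\) on constants, and by
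\[
\partial x=1\otimes x-x\otimes1,\qquad \partial R=s\,(R\otimes xR-Rx\otimes R).
\]
The \emph{defect} of a word, or of a linear combination of words, is
\[
\Def(w)=\tau([b,x]w)-(\tau\otimes\tau)(\partial w).
\]
If~\eqref{eq:SD} holds, all defects vanish. For constants this follows from Kaplansky's density theorem. For resolvents, expand in powers of \(1/\omega\) and continue analytically.

For matrices we take \((x,b,d,\tau)=(Z(U),B,D,\tr)\), so that \(\Def(w)\) is a function of \(U\).

\begin{lem}\label{lem:defect}
Let \(w\) be a word with \(n\) factors. Suppose that \(L\ge K\) bounds the norms of its constants, and the numbers \(s\) and \(1/|\im\omega|\) in its resolvents. Then \(\int|\Def(w)|\,d\nu\le L^{C_n}\zeta(\nu)\), where \(C_n\) depends only on \(n\).
\end{lem}

\begin{proof}
Since \(\partial_{ij}Z=\Omega_{ij}Z-Z\Omega_{ij}\), we have \(\partial_{ij}w=\sum w'\Omega_{ij}w''\) when \(\partial w=\sum w'\otimes w''\). Also \(\partial_{ij}f=\frac N2\Tr(\Omega_{ij}[Z,B])\). For all matrices \(P,Q\),
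\[
\sum_{i<j}\Omega_{ij}P\Omega_{ij}=P^\top-(\Tr P)I,\qquad \sum_{i<j}\Tr(\Omega_{ij}P)\Tr(\Omega_{ij}Q)=\Tr(PQ^\top)-\Tr(PQ).
\]
So the vector field \(\xi_{ij}=\Tr(\Omega_{ij}w)\) satisfies
\[
\sum_{i<j}\big(\partial_{ij}\xi_{ij}+\xi_{ij}\partial_{ij}f\big)=N^2\Def(w)+O(L^{C_n}N).
\]
Moreover \(|\xi|\le L^{C_n}\sqrt N\), \(|\Def(w)|\le L^{C_n}\) and \(|\nabla\Def(w)|\le L^{C_n}/\sqrt N\). Write \(\nu=h\mu\). The divergence of \(\overline{\Def(w)}\,he^f\xi\) has zero integral against \(\gamma\). By the Cauchy--Schwarz inequality, this gives
\[
N^2\int|\Def(w)|^2d\nu\le L^{C_n}\big(N+\sqrt{N\,\Fis(\nu|\mu)}\big)\le2L^{C_n}N^2\zeta(\nu)^2 .\qedhere
\]
\end{proof}

We record two identities for a spectral projection \(e=\mathbf 1_J(b)\). Let \(\norm y_2^2=\tau(y^*y)\), and let \(w\) be a word without resolvents. The definition of \(\Def\) gives
\begin{align}
\tau(e[b,x]e\,w)&=\sum_{w=w_1xw_2}\big(\tau(ew_1)\tau(exw_2)-\tau(ew_1x)\tau(ew_2)\big)+\Def(ewe),\label{eq:win1}\\
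\norm{e[b,x]e}_2^2&=2\tau(e)\tau(ebx)-2\tau(eb)\tau(ex)+\Def(e[x,b]e).\label{eq:win2}
\end{align}

\section{Proofs for the Schwinger--Dyson equation}\label{sec:SD}

Let \(\norm x,\norm b\le K\). We do not yet assume~\eqref{eq:SD}, so the two lemmas below also apply to matrices. Fix \(\eta>0\). For \(s>0\) set
\[
a_s=b+sx+\sqrt s\,\varsigma,\qquad R_s(\omega)=(\omega-b-sx)^{-1},\qquad \mathcal E_s(\omega,\tilde\omega)=\Def\big(R_s(\omega)\,x\,R_s(\tilde\omega)\big),
\]
where \(\varsigma\) is a standard semicircular element free from \((x,b)\). Let \(\rho(s,\cdot)\) be the density of the law of \(a_s\) convolved with the Cauchy law of scale \(\eta\), and let \(\phi(s,\cdot)\) be its quantile function.

For \(y\in\R\), let \(\omega\) be the point that corresponds to \(z=y+i\eta\) in Lemma~\ref{lem:biane}, with \(a=b+sx\). Write \(R=R_s(\omega)\) and \(\chi=\tau(RR^*)\). Since \(\im R=-\im\omega\,RR^*\) and \(|\tau(R)|^2\le\chi\),
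\begin{equation}\label{eq:basic}
\pi\rho=\chi\im\omega,\qquad \eta=(1-s\chi)\im\omega,\qquad \chi<\frac1s,\qquad|\omega-z|\le\sqrt s .
\end{equation}

\begin{lem}[Euler equation]\label{lem:euler}
There are smooth real functions \(v,\sigma,\psi\) of \((s,y)\in(0,\infty)\times\R\) such that
\[
\partial_s\rho+\partial_y(\rho v)=0,\qquad \partial_s(\rho v)+\partial_y\Big(\rho v^2-\frac{\pi^2}3\rho^3+\sigma\Big)=\psi ,
\]
and
\[
|v|\le K+s^{-1/2},\qquad|\sigma|\le K^2\eta\chi+|\mathcal E_s(\omega,\bar\omega)|,\qquad|\psi|\le\frac{\eta+\sqrt s}\eta\,|\partial_{\tilde\omega}\mathcal E_s(\omega,\omega)| .
\]
\end{lem}

Now take two pairs \((x^\pm,b^\pm)\) such that \(x^+,x^-\) have the same law and \(b^+,b^-\) have the same law. Put
\[
\Phi(s)=\int_0^1\big(\phi^+(s,q)-\phi^-(s,q)\big)^2dq .
\]
Since \(\int_0^1e^{i\xi\phi(s,q)}dq=e^{-\eta|\xi|}\tau(e^{i\xi a_s})\), for every \(\xi\in\R\) we have
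\begin{equation}\label{eq:char}
\big|\tau(e^{i\xi a_s^+})-\tau(e^{i\xi a_s^-})\big|\le|\xi|\,e^{\eta|\xi|}\sqrt{\Phi(s)} .
\end{equation}

\begin{lem}[Stability]\label{lem:stab}
Let \(T\ge K\) and \(0<\eta\le1/T\). Let \(\varepsilon(s)\) be the supremum of \(|\mathcal E_s^\pm|+|\partial_{\tilde\omega}\mathcal E_s^\pm|\) over both signs and over all \(\omega,\tilde\omega\) in the set \(\{|\omega|\le8T^2/\eta,\ |\im\omega|\ge\eta\}\). For \(s\in[1/T,1]\),
\[
\Phi(s)\le\frac{8K^2}T+T^C\eta+\Big(\frac T\eta\Big)^C\int_{1/T}^T\varepsilon(s')\,ds' .
\]
\end{lem}

We first deduce the theorem from these lemmas.

\subsection{Uniqueness of the solution}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:SD}(a)}]
For existence, take bounded sequences \(A_N,B_N\) with the prescribed limiting spectra. By Lemma~\ref{lem:defect} with \(\nu=\mu\), we can choose \(U_N\) so that the defect of every monomial tends to zero. Along a subsequence all moments of \((Z(U_N),B_N)\) converge, and the GNS construction realizes the limit as a solution.

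For uniqueness, take two solutions with the same marginals. Then \(\varepsilon\equiv0\). Letting \(\eta\to0\) and then \(T\to\infty\) in Lemma~\ref{lem:stab} and~\eqref{eq:char}, we see that \(a_s^+\) and \(a_s^-\) have the same law for \(0<s\le1\). Free cumulants are additive, so \(b^++sx^+\) and \(b^-+sx^-\) also have the same law.

Let \(\theta(w)\) be the difference between the traces of a monomial \(w\) in the two solutions. Suppose that \(\theta\) vanishes in degrees less than \(n\). For \(w\) of degree \(n-2\), equation~\eqref{eq:SD} gives \(\theta(bxw)=\theta(xbw)\). By cyclicity, \(\theta\) is unchanged in degree \(n\) when two adjacent letters are exchanged. So it takes a single value \(\theta_k\) on the monomials of degree \(n\) with \(k\) letters \(x\). Then
\[
0=\theta\big((b+sx)^n\big)=\sum_{k=0}^n\binom nk\theta_ks^k\qquad(0<s\le1),
\]
and every \(\theta_k\) vanishes. The claim follows by induction on \(n\).
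\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:SD}(b)}]
Let \(E\) be the trace-preserving conditional expectation onto \(W^*(b)\). Write \(E[x]=m(b)\), and let \(\vartheta\) be the law of \(b\). Left and right multiplication by \(b\) commute on \(L^2(\tau)\). Hence there is a positive measure \(\Gamma\) on \(\R^2\) with \(\int F(u)G(u')\,d\Gamma=\tau(F(b)xG(b)x)\). The relations \(\Def(G(b)xF(b))=0\) say that
\[
(u-u')\,\Gamma=\big(m(u)-m(u')\big)\,\vartheta\otimes\vartheta .
\]
Thus \((u-u')(m(u)-m(u'))\ge0\) almost everywhere.

Partition \(\R\) into dyadic intervals \(J\) of length \(\ell\), and keep those for which \(e_J=\mathbf 1_J(b)\neq0\). By the monotonicity just proved, the essential oscillations of \(m\) satisfy \(\sum_J\osc_Jm\le2K\). By~\eqref{eq:win2},
\[
\norm{e_J[b,x]e_J}_2^2=\iint_{J\times J}(u-u')\big(m(u)-m(u')\big)\,d\vartheta\,d\vartheta\le\ell\,\tau(e_J)^2\osc_Jm .
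\]
Therefore \(\Xi=\sum_Je_J[b,x]e_J/\tau(e_J)\) satisfies \(\norm\Xi_2^2\le2K\ell\).

Divide~\eqref{eq:win1} by \(\tau(e_J)\), sum over \(J\) and let \(\ell\to0\). The left-hand side \(\tau(\Xi w)\) tends to zero. Put \(\langle w,w'\rangle=\tau(E[w]E[w'])\). Martingale convergence gives
\[
\sum_{w=w_1xw_2}\big(\langle w_1,xw_2\rangle-\langle w_1x,w_2\rangle\big)=0 .
\]
Take \(w=y_1d_1\cdots y_nd_n\), with \(y_k\) in the algebra generated by \(x\) and \(W^*(b)\), and \(d_k\in W^*(b,d)\). Since \(\langle wa,w'\rangle=\langle w,aw'\rangle\) for \(a\in W^*(b)\), the sum telescopes inside each \(y_k\). We obtain
\begin{equation}\label{eq:free}
\sum_{k=1}^n\big(\langle y_1d_1\cdots y_{k-1}d_{k-1},\,y_kd_k\cdots d_n\rangle-\langle y_1d_1\cdots y_k,\,d_k\cdots d_n\rangle\big)=0 .
\end{equation}

Freeness over \(W^*(b)\) means that \(E[w]=0\) for every alternating product \(w\) of elements of the two algebras that are centered for \(E\). We prove it by induction on the length of \(w\), length one being trivial. A factor from \(W^*(b)\) can be absorbed into the first letter, so it suffices to show \(\tau(w)=0\). For even length we may assume by cyclicity that \(w=y_1d_1\cdots y_nd_n\). By induction, every term of~\eqref{eq:free} other than \(\langle1,w\rangle=\tau(w)\) vanishes. For odd length, merge the first and last letters by cyclicity, and split their product into its conditional expectation and a centered element. This leaves two shorter alternating products.

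The last assertion follows from (a), since freeness with amalgamation determines mixed moments.
\end{proof}

\subsection{The Euler equation and its stability}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:euler}}]
Write \(g_k=\tau(x^kR)\) and \(z=\omega+sg_0\), and use tildes for the same quantities at a second point \(\tilde\omega\). Let \(Q=\tau(xRx\tilde R)\). From \([b,x]=[b+sx,x]\) and \((b+sx)R=\omega R-1\), we get
\[
\tau\big([b,x]Rx\tilde R\big)=(\tilde\omega-\omega)Q-g_2+\tilde g_2 .
\]
From the definition of \(\partial\),
\[
(\tau\otimes\tau)\big(\partial(Rx\tilde R)\big)=s(g_0-\tilde g_0)Q+g_0\tilde g_1-g_1\tilde g_0+s(\tilde g_1-g_1)\tau(xR\tilde R).
\]
Hence
\begin{equation}\label{eq:two}
(\tilde z-z)Q=g_2-\tilde g_2+g_0\tilde g_1-g_1\tilde g_0+s(\tilde g_1-g_1)\tau(xR\tilde R)+\mathcal E_s(\omega,\tilde\omega).
\end{equation}
We use this identity twice.

\textbf{Step 1: Conservation laws.} Primes denote derivatives in \(\omega\). Let \(\mathcal J=z'=1+sg_0'\). By~\eqref{eq:basic}, \(|\mathcal J|\ge1-s\chi\ge\eta/(\eta+\sqrt s)\). In particular, \(\omega\) is a smooth function of \((s,z)\). Divide~\eqref{eq:two} by \(\tilde\omega-\omega\) and let \(\tilde\omega\to\omega\):
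\[
\mathcal J\,\tau(xRxR)=-g_2'+g_0g_1'-g_1g_0'-s(g_1')^2+\partial_{\tilde\omega}\mathcal E_s(\omega,\omega).
\]
At fixed \(\omega\), the \(s\)-derivatives of \(g_0\) and \(g_1\) are \(-g_1'\) and \(\tau(xRxR)\). At fixed \(z\), we have \(\partial_s\omega=(sg_1'-g_0)/\mathcal J\). So in the variables \((s,z)\),
\[
\partial_sg_0=-\partial_zg_1-g_0\partial_zg_0,\qquad \partial_sg_1=-\partial_zg_2-g_1\partial_zg_0+\mathc J^{-1}\partial_{\tilde\omega}\mathcal E_s(\omega,\omega).
\]
Equivalently,
\begin{equation}\label{eq:cons}
\partial_sg_0+\partial_z\Big(g_1+\frac{g_0^2}2\Big)=0,\qquad \partial_s\Big(g_1+\frac{g_0^2}2\Big)+\partial_z\Big(g_2+g_0g_1+\frac{g_0^3}3\Big)=\frac{\partial_{\tilde\omega}\mathcal E_s(\omega,\omega)}{\mathcal J}.
\end{equation}

\textbf{Step 2: The stress.} Write \(g_0=u-i\pi\rho\) with \(u\) real, and let
\[
m=\tau(xRR^*)/\chi\in[-K,K],\qquad v=m+u .
\]
Then \(|u|\le s^{-1/2}\), \(\im g_1=-\pi\rho m\), and \(\im(g_1+g_0^2/2)=-\pi\rho v\). Take \(\tilde\omega=\bar\omega\) in~\eqref{eq:two}, so that \(\tilde z-z=-2i\eta\) and \(Q=\tau(xRxR^*)\). With \(\mathcal E=\mathcal E_s(\omega,\bar\omega)\), we find
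\[
-\eta Q=\im g_2+\im(g_0\bar g_1)+\pi\rho m^2s\chi+\frac{\mathcal E}{2i}.
\]
Next, \(\im(g_0g_1)=\im(g_0\bar g_1)-2\pi\rho um\), and \(\pi\rho(1-s\chi)=\eta\chi\) by~\eqref{eq:basic}. It follows that
\[
-\frac1\pi\im\Big(g_2+g_0g_1+\frac{g_0^3}3\Big)=\rho v^2-\frac{\pi^2}3\rho^3+\sigma,\qquad \sigma=\frac\eta\pi\big(Q-m^2\chi\big)+\frac{\mathcal E}{2\pi i}.
\]
The Cauchy--Schwarz inequality gives \(|Q|\le K^2\chi\), and so the bound on \(\sigma\). The lemma follows by applying \(-\pi^{-1}\im\) to~\eqref{eq:cons}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stab}}]
Let \(w=\phi^+-\phi^-\). By Weyl's inequality, adding an operator of norm \(L\) moves each quantile by at most \(L\). This remains true after convolution with a fixed law. Comparing \(a_s^\pm\) with \(b^\pm+\sqrt s\,\varsigma\), and then with \(sx^\pm+\sqrt s\,\varsigma\), we get
\begin{equation}\label{eq:weyl}
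|w(s,q)|\le2K\min\{s,1\}.
\end{equation}

\textbf{Step 1: Lagrangian form.} Consider one of the two pairs, and \(s\in[1/T,T]\). Both \(a_s\) and \(b+sx\) have norm at most \(4T^2\). Together with~\eqref{eq:basic}, this gives
\begin{equation}\label{eq:tail}
\chi+\rho\le\frac{T^C}{1+y^2}.
\end{equation}
Thus \(\rho v\to0\) as \(y\to-\infty\), uniformly in \(s\), and the continuity equation yields \(\partial_s\int_{-\infty}^y\rho=-\rho v\). Hence \(\partial_s\phi=v\) and \(\partial_q\phi=1/\rho\). Here and below, functions of \(y\) are evaluated at \(y=\phi(s,q)\). The second equation of Lemma~\ref{lem:euler} becomes
\[
\partial_s^2\phi=\partial_q\Pi+\psi\,\partial_q\phi,\qquad \Pi=\frac{\pi^2}3\rho^3-\sigma .
\]

We work on \(\mathcal I=[\eta^2,1-\eta^2]\). The function \(\phi\) is within \(4T^2\) of the Cauchy quantile \(-\eta\cot(\pi q)\). So on \(\mathcal I\) we have \(|\phi|\le4T^2+1/\eta\), and \(\omega\) lies in the set that defines \(\varepsilon(s)\). At the endpoints of \(\mathcal I\) we have \((1+\phi^2)^{-1}\le T^C\eta^2\). By Lemma~\ref{lem:euler} and~\eqref{eq:tail},
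\begin{equation}\label{eq:err}
|\sigma|\le\frac{T^C\eta}{1+\phi^2}+\varepsilon(s),\quad|\psi|\le\frac{2T}\eta\,\varepsilon(s)\quad\text{on }\mathcal I,\qquad|\Pi|\le T^C\eta+\varepsilon(s)\quad\text{on }\partial\mathcal I .
\end{equation}

\textbf{Step 2: Convexity.} Let \(\Phi_0(s)=\int_{\mathcal I}w^2dq\). Dropping \(\int(\partial_sw)^2dq\) and integrating by parts,
\[
\frac12\Phi_0''\ge\big[w(\Pi^+-\Pi^-)\big]_{\partial\mathcal I}-\int_{\mathcal I}\partial_qw\,(\Pi^+-\Pi^-)\,dq-2K\sum_\pm\int_{\mathcal I}|\psi^\pm|\,\partial_q\phi^\pm\,dq .
\]
The cubic part of the middle term has the right sign:
\[
-\Big(\frac1{\rho^+}-\frac1{\rho^-}\Big)\big((\rho^+)^3-(\rho^-)^3\big)\ge0 .
\]
For the rest of that term, \eqref{eq:weyl} shows that \(1+(\phi^+)^2\) and \(1+(\phi^-)^2\) agree up to a factor \(T^C\). Therefore
\[
\int_{\mathcal I}|\partial_qw|\,(|\sigma^+|+|\sigma^-|)\,dq\le\sum_\pm\int_{\mathcal I}\Big(\frac{T^C\eta}{1+(\phi^\pm)^2}+2\varepsilon(s)\Big)\partial_q\phi^\pm\,dq .
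\]
We change variables to \(y=\phi^\pm\) in these integrals and in those containing \(\psi^\pm\). With~\eqref{eq:err}, this gives
\[
\Phi_0''(s)\ge-T^C\eta-(T/\eta)^C\varepsilon(s)\qquad\text{on }[1/T,T].
\]
So \(\Phi_0\) exceeds its chord over \([1/T,T]\) by at most \(T^C\eta+(T/\eta)^C\int\varepsilon\). By~\eqref{eq:weyl}, the chord is at most \(4K^2/T^2+4K^2/T\) for \(s\le1\). Also \(\Phi\le\Phi_0+8K^2\eta^2\), which completes the proof.
\end{proof}

\section{Proofs for almost stationary measures}\label{sec:stat}

Throughout this section, \(\zeta=\zeta(\nu)\). Note that \(\zeta(\mu)\le\zeta\).

\subsection{Overlaps}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mean}}]
The left-hand side is at most \(2K\). So we may assume that \(\zeta\le K^{-C_0}\), for a large absolute constant \(C_0\).

\textbf{Step 1: Smooth functions of \(B\).} Draw \(U^+\sim\nu\) and \(U^-\sim\mu\) independently, and apply Lemma~\ref{lem:stab} with \(x^\pm=Z(U^\pm)\) and \(b^\pm=B\). The functions \(\mathcal E_s^\pm\) are holomorphic. By Cauchy's estimates, \(\varepsilon(s)\) is at most \(C\eta^{-5}\) times the integral of \(|\mathcal E_s^+|+|\mathcal E_s^-|\) over the \(\eta/2\)-neighborhood of the set in that lemma. Lemma~\ref{lem:defect} then gives \(\E\,\varepsilon(s)\le(T/\eta)^C\zeta\). Choose \(\eta=T^{-C_1}\) with \(C_1\) large, and then \(T=\zeta^{-c_1}\) with \(c_1\) small. We obtain \(\E\,\Phi(s)\le10K^2/T\) for \(s\in[1/T,1]\).

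For \(s\le1\), differentiating \(\tau(e^{i\xi(b+ux+\sqrt s\varsigma)})\) in \(u\in[0,s]\) gives
\[
\big|\tau(e^{i\xi a_s})-\tau(e^{i\xi(b+\sqrt s\varsigma)})-i\xi s\,\tau(xe^{i\xi b})\big|\le2K^2\xi^2s^{3/2}.
\]
Take \(s=T^{-1/3}\). With~\eqref{eq:char} we get, for \(|\xi|\le1/\eta\),
\[
\E\big|\tr\big((x^+-x^-)e^{i\xi B}\big)\big|\le\frac3s\,\E\sqrt{\Phi(s)}+4K^2|\xi|\sqrt s\le CK^2(1+|\xi|)T^{-1/6}.
\]
For \(|\xi|>1/\eta\) the final bound is trivial. Fourier inversion and Jensen's inequality in \(U^-\) give, for smooth compactly supported \(F\),
\begin{equation}\label{eq:smooth}
\int\big|\tr\big((Z-\bar Z)F(B)\big)\big|\,d\nu\le K^C\zeta^c\int(1+|\xi|)|\hat F(\xi)|\,d\xi .
\end{equation}

\textbf{Step 2: Spectral windows.} Let \(\ell,\delta\in(0,1]\), and partition \(\R\) into intervals \(J\) of length \(\ell\). By averaging over translations, we may assume that at most a fraction \(2\delta/\ell\) of the eigenvalues of \(B\) lie within \(\delta\) of an endpoint. Put \(e_J=\mathbf 1_J(B)\). Apply~\eqref{eq:smooth} to \(\mathbf 1_J(u)\) and \(u\mathbf 1_J(u)\), convolved with an even mollifier supported in \([-\delta,\delta]\). This yields
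\begin{equation}\label{eq:window}
\int\Big(\big|\tr\big((Z-\bar Z)e_J\big)\big|+\big|\tr\big((Z-\bar Z)Be_J\big)\big|\Big)d\nu\le K^C\Big(\frac\delta\ell+\frac{\zeta^c}{\delta^2}\Big).
\end{equation}
Taking for \(\delta\) a small power of \(\zeta\), we bound the right-hand side by \(K^C\zeta^c/\ell\), with a new \(c\).

\textbf{Step 3: General \(D\).} Work in a basis where \(B=\operatorname{diag}(b_1,\dots,b_N)\). Integrating \(\partial_{ij}(Z_{ij}e^f)\) gives
\[
\bar Z_{ii}-\bar Z_{jj}=N(b_i-b_j)\int Z_{ij}^2\,d\mu .
\]
So \(\bar Z_{ii}\) is a nondecreasing function of \(b_i\).

Let \(\mathcal W\) be the set of intervals with \(\tr e_J\ge\ell^2\). At most \(3K/\ell\) intervals meet the spectrum, so the others contain at most a fraction \(3K\ell\) of the eigenvalues. Define \(\Xi=\sum_{J\in\mathcal W}e_J[B,Z]e_J/\tr e_J\). If \(Z\) is replaced by \(\bar Z\), the first two terms on the right of~\eqref{eq:win2} become
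\[
\frac1{N^2}\sum_{b_i,b_j\in J}(b_i-b_j)(\bar Z_{ii}-\bar Z_{jj})\le\ell\,(\tr e_J)^2\osc\{\bar Z_{ii}\colon b_i\in J\}.
\]
These oscillations sum to at most \(2K\). Hence, by~\eqref{eq:window} and Lemma~\ref{lem:defect},
\[
\int\norm\Xi_2^2\,d\nu\le2K\ell+(K/\ell)^C\zeta^c .
\]
Now use~\eqref{eq:win1} with \(w=xd\), divide by \(\tr e_J\) and sum over \(\mathcal W\):
\[
\tr(ZD)=\sum_{J\in\mathcal W}\frac{\tr(e_JZ)\tr(e_JD)-\Def(e_Jxde_J)}{\tr e_J}+\tr(\Xi ZD)+O(K^2\ell).
\]
It follows that \(\tr(ZD)\) is within \(K^C\sqrt\ell+(K/\ell)^C\zeta^c\), in \(L^1(\nu)\), of the number
\[
\sum_{J\in\mathcal W}\frac{\tr(e_J\bar Z)\tr(e_JD)}{\tr e_J}.
\]
The same estimate holds in \(L^1(\mu)\), with the same partition. So \(\tr(\bar ZD)\) is equally close to this number. We conclude by taking for \(\ell\) a small power of \(\zeta\).
\end{proof}

Choosing \(D\) proportional to \(\int Z\,d\nu-\bar Z\), we get in particular
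\begin{equation}\label{eq:means}
\tr\Big(\int Z\,d\nu-\bar Z\Big)^2\le K^C\zeta(\nu)^c .
\end{equation}

\subsection{Entropy}

After a right translation, we may assume that \(A=\operatorname{diag}(a_1,\dots,a_N)\) with \(a_1\ge\dots\ge a_N\). Let \(G_t\) be a standard Brownian motion in the space of symmetric matrices with the Frobenius norm, independent of \(U\). Define the observation process
\[
B_t=B+tZ(U)+\sqrt{2/N}\,G_t .
\]
Fix \(T\ge1\). Let \(U'\) be uniform among the elements of \(SO(N)\) that diagonalize \((B_T-B)/T\) with decreasing eigenvalues. Denote its law by \(\nu'\) when \(U\sim\nu\), and by \(\mu'\) when \(U\sim\mu\).

By rotation invariance of \(G_T\), we have \(U'=UO\), where \(O\) is independent of \(U\) and has a law that does not depend on that of \(U\). By the Hoffman--Wielandt inequality, \(Z(U')\) is at least as close to \((B_T-B)/T\) as \(Z(U)\) is. Hence
\begin{equation}\label{eq:close}
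\norm{OA-AO}_\F=\norm{Z(U')-Z(U)}_\F\le\frac3{T\sqrt N}\norm{G_T}_\F .
\end{equation}
The right-hand side has mean at most \(3\sqrt{N/T}\).

\begin{lem}\label{lem:after}
\(\Ent(\nu'|\mu)\le N^2\big((KT)^C\zeta^c+K^CT^{-1/2}\big)\).
\end{lem}

\begin{lem}\label{lem:loss}
If \(\zeta\le1\), then \(\Ent(\nu|\mu)\le\Ent(\nu'|\mu)+K^CN^2\big(\zeta+T^{-1/6}\big)\).
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ent}}]
Combine the two lemmas, and take for \(T\) a small power of \(1/\zeta\).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:after}}]
Write \(\nu=h\mu_B\) and let \(U\sim\nu\). Since \(\norm{Z(U)}_\F\) is constant, the conditional law of \(U\) given \((B_u)_{u\le t}\) is \(\nu^{(t)}\propto h\mu_{B_t}\). For \(U\sim\mu\), the conditional law is \(\mu_{B_t}\). Thus
\[
\E\,\Fis(\nu^{(t)}|\mu_{B_t})=\E\int|\nabla\log h|^2d\nu^{(t)}=\Fis(\nu|\mu).
\]
Under either prior, the drift of \(B_t\) in its own filtration is the posterior mean of \(Z\). Data processing and Girsanov's formula give
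\[
\Ent(\nu'|\mu')\le\frac{N^2}4\int_0^T\E\tr\Big(\int Z\,d\nu^{(t)}-\int Z\,d\mu_{B_t}\Big)^2dt .
\]
Apply~\eqref{eq:means} with \(B_t\) in place of \(B\), and \(K_t=\max\{K,\norm{B_t}\}\) in place of \(K\). The standard bounds on the norm of a GOE matrix show that \(K_t/(KT)\) has bounded moments for \(t\le T\). By the Cauchy--Schwarz and Jensen inequalities, \(\Ent(\nu'|\mu')\le N^2(KT)^C\zeta^c\).

Next, \(\frac{d\mu'}{d\mu}(U)=\E\,e^{f(UO^\top)-f(U)}\). By~\eqref{eq:close} and Gaussian concentration,
\[
\frac{d\mu'}{d\mu}\le\E\exp\big(2KN\norm{G_1}_\F/\sqrt T\big)\le\exp\big(K^CN^2/\sqrt T\big).
\]
The lemma follows, since \(\Ent(\nu'|\mu)=\Ent(\nu'|\mu')+\int\log\frac{d\mu'}{d\mu}\,d\nu'\).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loss}}]
By~\eqref{eq:close}, \(|\int f\,d\nu'-\int f\,d\nu|\le2KN^2/\sqrt T\). So it suffices to compare the entropies relative to \(\gamma\). The rotation \(O\) need not be close to the identity, because it mixes directions with nearly equal \(a_i\). We average over those directions first.

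Put \(\ell=T^{-1/6}\), and group the indices into blocks by sorting the \(a_i\) into a grid of intervals of length \(\ell\). A uniformly translated grid separates \(a_i\) from \(a_k\) with probability at most \(|a_i-a_k|/\ell\). Also \(\sum_{i,k}|a_i-a_k|O_{ik}^2\le\sqrt N\norm{OA-AO}_\F\). By~\eqref{eq:close}, we can fix a grid for which the block-diagonal part \(O_0\) of \(O\) satisfies
\[
\E\norm{O-O_0}_\F^2\le\frac{3N}{\ell\sqrt T}=3N\ell^2 .
\]
Let \(\mathcal K\) be the group of block-diagonal elements of \(SO(N)\). Let \(\bar\nu,\bar\nu'\) be the averages of \(\nu,\nu'\) over right translations by \(\mathcal K\). Then
\begin{equation}\label{eq:chain}
\Ent(\nu|\gamma)=\Ent(\nu|\bar\nu)+\Ent(\bar\nu|\gamma).
\end{equation}

We start with the first term. Each coset \(U\mathcal K\) has at most \(2^N\) connected components. Each component has nonnegative Ricci curvature and diameter at most \(C\sqrt N\). The matrix \(A\) is within \(\ell\), in operator norm, of a matrix that commutes with \(\mathcal K\). So the gradient of \(f\) along the cosets is at most \(CK\ell N^{3/2}\). Applying Lemma~\ref{lem:func}(a) on each component, and then Jensen's inequality, we get
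\[
\Ent(\nu|\bar\nu)\le N\log2+C\sqrt N\big(\sqrt{\Fis(\nu|\mu)}+K\ell N^{3/2}\big)\le K^CN^2(\zeta+\ell).
\]

For the second term, let \(O_1\) be a block-diagonal orthogonal polar factor of \(O_0\). The singular values of \(O_0\) are at most \(1\), so
\[
\norm{O-O_1}_\F^2=2N-2\Tr\sqrt{O_0^\top O_0}\le2\norm{O-O_0}_\F^2 .
\]
Changing the sign of one column if necessary puts \(O_1\) in \(\mathcal K\), and moves it by at most \(2\). The geodesic and Frobenius distances on \(SO(N)\) agree up to absolute factors. Coupling \(UO_1O_2\) with \(UOO_2\), for an independent uniform \(O_2\in\mathcal K\), gives \(W_2(\bar\nu,\bar\nu')\le C(\ell\sqrt N+1)\).

By convexity, \(\Ent(\bar\nu'|\gamma)\le\Ent(\nu'|\gamma)\) and \(\Fis(\bar\nu|\gamma)\le\Fis(\nu|\gamma)\le K^CN^3\). Lemma~\ref{lem:func}(a) on \(SO(N)\) now yields
\[
\Ent(\bar\nu|\gamma)\le\Ent(\nu'|\gamma)+K^CN^2(\ell+N^{-1/2}).
\]
Inserting both bounds in~\eqref{eq:chain} proves the lemma.
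\end{proof}

\section{Proofs for the dynamics}\label{sec:dyn}

\subsection{Equilibration}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dyn}}]
The process \(X_t/\sqrt N\) lives on the unit Stiefel manifold \(\mathcal X\), which is connected and has diameter at most \(C\sqrt N\). Its generator is \(N^{-1}(\Delta+\langle\nabla f,\nabla\cdot\rangle)\).

The second fundamental form of \(\mathcal X\) at \(U\) is \(\mathrm{II}(\xi,\xi')=-\frac12U(\xi^\top\xi'+\xi'^\top\xi)\). Let \(e\) run over an orthonormal basis of the tangent space. The Gauss equation gives
\[
\Ric(\xi,\xi)=\sum_e\big(\Tr(\xi^\top\xi\,e^\top e)-\norm{\mathrm{II}(\xi,e)}_\F^2\big)\ge-r\norm\xi_\F^2 .
\]
Moreover \(|\nabla^2f(\xi,\xi)|\le2NK^2\norm\xi_\F^2\). So Lemma~\ref{lem:func}(b) applies with \(\kappa=3NK^2\) and \(u=t/N\). Let \(\Ent(t)\) and \(\Fis(t)\) be the relative entropy and Fisher information on \(\mathcal X\) at time \(t\). Then
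\begin{equation}\label{eq:flow}
\Ent(1)\le K^CN^2,\qquad \Ent'(t)=-\frac{\Fis(t)}N,\qquad \Fis(t)\le e^{6K^2(t-t')}\Fis(t')\quad(t'\le t).
\end{equation}
For a function \(g\) on \(\mathcal X\), we have \(\sum_{i<j}\langle\nabla g,\Omega_{ij}U\rangle^2\le2|\nabla g|^2\). Hence the lifted law satisfies \(\Fis(\nu_t|\mu)\le2\Fis(t)\).

If \(t\le K^{C_0}\) for a large absolute \(C_0\), the entropy bound follows from the bound on \(\Ent(1)\). For larger \(t\), \eqref{eq:flow} provides \(t'\in[1,t]\) with \(\zeta(\nu_{t'})^4\le K^C/t+1/N\le1\). Proposition~\ref{prop:ent} gives \(\Ent(t)\le\Ent(t')\le\epsilon_N(t)N^2\).

For \(t\ge2\), average the last inequality in~\eqref{eq:flow} over \(t'\in[t-K^{-2},t]\). This gives \(\Fis(t)\le e^6K^2N\,\Ent(t-1)\), and so the bound on \(\zeta(\nu_t)\).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eq}}]
Take \(B=2\beta Y\). Items (a) and (b) follow from Propositions~\ref{prop:dyn} and~\ref{prop:mean}; item (b) is trivial for \(t\le2\).

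Suppose that (c) fails along a sequence with \(\min\{t,N\}\to\infty\). Draw \(U^+\sim\nu_t\) and \(U^-\sim\mu\) independently. The traces in (c) are bounded. So for some \(\delta>0\), the two numbers \(\tr P(Z(U^\pm),Y,S)\) differ by at least \(\delta\) with probability at least \(\delta\). On the other hand, \(\zeta(\nu_t)\to0\). By Lemma~\ref{lem:defect} with \(D=S\), the defect of each monomial tends to zero in probability for both samples.

By a diagonal argument, we can choose deterministic \(U_N^\pm\) for which the difference is at least \(\delta\) and all these defects tend to zero. Along a subsequence, \(\beta\) and all moments converge. The limits are two solutions of~\eqref{eq:SD} with the same law of \(x\), the same law of \((b,d)\), and different joint laws. This contradicts Theorem~\ref{thm:SD}(b).
\end{proof}

\subsection{Absence of aging and recovery}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:aging}}]
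Write
\[
\tr(Z_{t_0}Z_{t_0+t})-\tr\bar Z^2=\tr\big((Z_{t_0+t}-\bar Z)Z_{t_0}\big)+\tr\big((Z_{t_0}-\bar Z)\bar Z\big).
\]
Theorem~\ref{thm:eq}(b) bounds the second term. It also bounds the first, by the Markov property at time \(t_0\), because the initial point is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rec}}]
(a) Suppose that \(\norm W\le2\). As in the last proof, for \(t_0\ge0\) and \(t\ge1\),
\[
\big|\E_{X_0}\tr\big((Z_{t_0+t}-\bar Z)(Z_{t_0}-\bar Z)\big)\big|\le\epsilon_N(t).
\]
For \(t\le1\), the left-hand side is at most \(4K^2\). Integrating over both times gives \(\E_{X_0}\tr(Z_T^{\mathrm{av}}-\bar Z)^2\le\epsilon_N(T)\).

The likelihood of \(V\) is proportional to \(e^{-\sqrt MH(V)}\). So for \(\beta=\sqrt M\), the matrix \(\bar Z\) is the posterior mean of \(S\), and \(\E\tr(\bar Z-S)^2=\mathrm{MMSE}\). The claim follows from the triangle inequality in \(L^2\), since \(Z_T^{\mathrm{av}}\), \(\bar Z\) and \(S\) have norm at most \(K\) and the event \(\norm W>2\) has exponentially small probability.

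(b) Let \(u=(2+\beta\sqrt M)^{-1}\). A volume comparison in \(\R^{N\times N}\) shows that \(SO(N)\) is covered by \((3/u)^{N^2}\) balls of radius \(u\) in operator norm, centered in \(SO(N)\). So each such ball has Haar measure at least \((u/3)^{N^2}\). On the ball around a lift of \(V\), we have \(f\ge\beta N\Tr(YS)-C(1+\lambda_1)^2N^2\). Since \(\int f\,d\mu\ge\log\int e^fd\gamma\), this gives
\[
\beta\int\tr\big(Y(S-Z)\big)\,d\mu\le C(1+\lambda_1)^2\log(2+\beta\sqrt M).
\]
Put \(\mathcal R=\tr(Z-S)^2=2\tr S^2-2\tr(ZS)\). Then
\[
\tr\big(Y(S-Z)\big)\ge\frac{\sqrt M}2\mathcal R-2\sqrt{\mathcal R}\ge\frac{\sqrt M}4\mathcal R-\frac4{\sqrt M}.
\]
This bounds \(\int\mathcal R\,d\mu\) by the first two terms in the statement. As \(\mathcal R\) is affine in \(Z\), Theorem~\ref{thm:eq}(b) transfers the bound to \(Z_t\).
\end{proof}

\end{document}
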